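# The Double-Angle Rule: Distributed Stability Conditions for Lossy Power Systems without a Phase Reference

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bus-level stability conditions for loaded power systems usually need a uniform R/X ratio or an absolute phase reference. This paper determines when both can be dropped, for quasi-static reciprocal networks that may contain passive buses. Let $\Theta$ be the spread of the equilibrium voltage angles and $\Delta$ that of the line impedance angles. If $2\Theta+\Delta<\pi$, the network is locally passive once each device rotates its measured admittance by *twice* its dispatched voltage angle. This yields a nonlinear distributed stability condition for any size, topology and line strengths. Conversely, take any stable system of self-synchronizing devices whose steady-state characteristics violate this rule. Then at most three copies of it fail to be stable when joined by suitable, arbitrarily weak ties with two given R/X ratios, with set-points adjusted to keep the voltages. It follows that, for an open range of voltage angles and $\Delta>0$, a sound bus-level condition that tolerates small changes in dispatch and coupling and admits a self-synchronizing device at every bus exists if and only if $2\Theta+\Delta\le\pi$. Controller designs and an exactly computed example are given.

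## I. INTRODUCTION

A grid with thousands of dissimilar devices is hard to certify through one system-wide model. An operator would prefer a requirement that each device can check alone and that stays valid as the grid grows. Yang *et al.* [1] gave such a requirement for lossless networks, in terms of a passivity index. Their simulations suggested that it is nearly necessary, and that losses call for a somewhat larger index under heavy load. All three of their devices feed back the absolute phase angle. Lossy extensions such as [2], [3] also work with angle feedback.

Most real devices have no phase reference and synchronize through the network. For them, bus-level certificates at loaded operating points are known when the network is lossless or has one R/X ratio [4], [5]. Diagonal dominance handles losses at fixed voltage magnitudes, under sign conditions on the reduced network [6], [7]. Complex droop control handles non-uniform lines under a network-wide condition [8].

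The phase conditions of [9] allow a different R/X ratio on each line. They require sectorial devices in current–voltage variables, a property that fails at zero frequency for power-synchronized converters [10]. Hallinan and Lestas [11] likewise identify the low-frequency range, in grids without a stiff source, as the one that decentralized conditions leave uncovered.

This paper shows that the low-frequency difficulty is a real obstruction and identifies the only steady-state characteristic that avoids it. The network is quasi-static and reciprocal, and passive buses are allowed. There are three contributions.

- **Sufficiency.** If $2\Theta+\Delta<\pi$, rotating each bus input by twice its dispatched angle makes the loaded lossy network locally passive. This gives a distributed condition and a region-of-attraction estimate (Theorem 3). A device needs its dispatched angle as a parameter, but no clock.
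- **Necessity.** If two R/X ratios are available, however close, a system of self-synchronizing devices stays stable under all weak interconnections only if every device obeys this rule in steady state (Theorem 4). No passivity, model order or form of certificate is assumed.
- **An exact threshold.** For $\Delta>0$, sound and feasible bus-level conditions (Definition 4) exist exactly when $2\Theta+\Delta\le\pi$ (Corollary 7). Conventional droop violates the rule under ordinary power transfers (Corollary 8).

Several tools are borrowed. Logarithmic voltage and normalized power are the variables of complex droop control [8], which uses a common rotation angle. Lemma 1 is a complex form of the classical ground-state transform of a Laplacian, and a related voltage scaling appears in [12]. Lemma 5 is a standard phase reduction [13]. Lemma 6 builds on the fact that passive networks with two element types can amplify voltage [14]. Limits on scalability in other settings appear in [15], [16].

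## II. PRELIMINARIES AND FORMULATIONS

The network is a connected graph with at least one line. Its buses form a nonempty set $\mathcal D$ of device buses and a set $\mathcal Z$ of passive buses. Bus $k$ has voltage $v_k=V_ke^{j\theta_k}$ and current injection $i_k$. A star denotes an equilibrium value, a bar denotes conjugation, and $v_k^*\ne0$ at every bus.

### A. Bus Dynamics

As the input of a device we take its apparent admittance
$$a_k=i_k/v_k=(P_k-jQ_k)/V_k^2 .$$
The device has state $x_k=(\theta_k,\zeta_k)$ and smooth dynamics
$$\dot x_k=f_k(x_k,\,a_k-a_k^*),\qquad V_k=V_k(\zeta_k)>0,\qquad f_k(x_k^*,0)=0. \tag{1}$$
Since $V_k$ is a function of the state, every smooth model driven by $(P_k,Q_k)$, as in [1], has this form. The device is *self-synchronizing* if $f_k$ does not depend on $\theta_k$.

### B. The Network

Line $e=\{k,l\}$ has admittance $y_e=|y_e|e^{-j\varphi_e}$, with impedance angle $\varphi_e\in[0,\pi/2]$. Any bus may carry a shunt $y_k^0$, such as a constant-impedance load. Thus $i=Yv$, that is,
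$$i_k=y_k^0v_k+\sum_{e=\{k,l\}}y_e(v_k-v_l). \tag{2}$$
At passive buses $i_k=0$. We assume that $Y_{\mathcal{ZZ}}$ is invertible, so these buses can be eliminated.

### C. The Entire System

Let $\Sigma$ denote the system (1)–(2) with its equilibrium $x^*$, and let $J$ be its Jacobian there. Let $r$ be the vector that adds one to every $\theta_k$. If all devices are self-synchronizing, then $Jr=0$.

**Definition 1.** A system of self-synchronizing devices is *stable* if zero is an algebraically simple eigenvalue of $J$ and all other eigenvalues have negative real part.

We use the variables
$$w_k=\frac{v_k}{v_k^*},\qquad z_k=\rho_k+j\vartheta_k=\ln\frac{V_k}{V_k^*}+j(\theta_k-\theta_k^*),\qquad s_k=(v_k^*)^2(a_k-a_k^*),$$
and the weights
$$\ell_e=y_ev_k^*v_l^*,\qquad d_k=\sum_{e\ni k}|\ell_e| .$$
Neither $s_k$ nor $\ell_e$ involves a conjugate. In particular, $s_k$ carries the factor $e^{2j\theta_k^*}$.

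## III. DISTRIBUTED STABILITY CONDITION INDUCED BY THE DOUBLE-ANGLE RULE

We first establish passivity of the network and derive a condition for the devices. We then prove that its steady-state content is unavoidable.

### A. Passivity of the Lossy Network

**Lemma 1.** Let $\mathcal L$ be the graph Laplacian with complex weights $\ell_e$. Then $(\mathcal Lw)_k=w_ks_k$ on $\mathcal D$, and $(\mathcal Lw)_k=0$ on $\mathcal Z$.

*Proof.* By (2),
$$v_k^*i_k-v_ki_k^*=\sum_{e=\{k,l\}}y_e(v_kv_l^*-v_k^*v_l)=\sum_{e=\{k,l\}}\ell_e(w_k-w_l).$$
The left side equals $w_ks_k$ on $\mathcal D$ and zero on $\mathcal Z$. ∎

The block $\mathcal L_{\mathcal{ZZ}}$ is $Y_{\mathcal{ZZ}}$ scaled on both sides by the equilibrium voltages, so it is invertible. Let $L$ be the Kron reduction of $\mathcal L$ to $\mathcal D$. The linearized network is then
$$\delta s=L\,\delta z,\qquad L=L^T,\qquad L\mathbf 1=0. \tag{3}$$
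For a real vector $x$ on $\mathcal D$, let $\tilde x$ be its extension with $(\mathcal L\tilde x)_{\mathcal Z}=0$. Then
$$x^TLx=\tilde x^H\mathcal L\tilde x=\sum_e\ell_e|\tilde x_k-\tilde x_l|^2. \tag{4}$$

**Assumption 1.** There are $c\in\mathbb C$ with $|c|=1$ and $\gamma<\pi/2$ such that $|\arg(c\ell_e)|\le\gamma$ for every line.

**Remark 1.** *Suppose that all $\theta_k^*$ lie within $\Theta/2$ of $\theta_0$, and all $\varphi_e$ within $\Delta/2$ of $\varphi_0$. Since $\arg\ell_e=\theta_k^*+\theta_l^*-\varphi_e$, Assumption 1 holds with $c=e^{j(\varphi_0-2\theta_0)}$ and $\gamma=\Theta+\Delta/2$ whenever $2\Theta+\Delta<\pi$.*

Define the port variable $u_k=cs_k$. With the choice in Remark 1,
$$u_k=e^{j[\varphi_0+2(\theta_k^*-\theta_0)]}\,(V_k^*)^2(a_k-a_k^*). \tag{5}$$
Put $R=\frac18\cos\gamma$ and $E=\sum_e|\ell_e||w_k-w_l|^2$.

**Lemma 2.** Let Assumption 1 hold, and let $|w_k-1|\le R$ and $|\vartheta_k|<\pi/2$ at every device bus. Then
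$$\sum_{k\in\mathcal D}\operatorname{Re}(\bar z_ku_k)\ge\frac{\cos\gamma}{2}E,\qquad \sum_{k\in\mathcal D}\frac{|u_k|^2}{d_k}\le3E. \tag{6}$$

*Proof.* On the disc $|w-1|\le R$, set $\chi(w)=\overline{\log w}/w-\bar w$. Its Wirtinger derivatives are $|w|^{-2}-1$ and $-\overline{\log w}/w^2$. As $|\log w|\le R/(1-R)$, its Lipschitz constant is at most
$$(1-R)^{-2}-1+R(1-R)^{-3}=(1-R)^{-3}-1\le4R=\tfrac12\cos\gamma .$$
The inequality follows from convexity, $R\le1/8$ and $(8/7)^3<3/2$.

Extend $\chi$ to $\mathbb C$ by composing it with the projection onto the disc. This preserves the Lipschitz constant. Put $\psi(w)=\bar w+\chi(w)$. By Lemma 1,
$$\sum_{k\in\mathcal D}\bar z_ku_k=c\sum_{k\in\mathcal D\cup\mathcal Z}\psi(w_k)(\mathcal Lw)_k=\sum_ec\ell_e\big(\psi(w_k)-\psi(w_l)\big)(w_k-w_l).$$
Each term has real part at least $(\cos\gamma-\frac12\cos\gamma)|\ell_e||w_k-w_l|^2$. This proves the first bound.

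For the second, Cauchy–Schwarz gives $|u_k|^2\le(8/7)^2d_k\sum_{e\ni k}|\ell_e||w_k-w_l|^2$. Each line is counted at most twice, and $2(8/7)^2<3$. ∎

### B. Condition for System-Wide Stability

**Condition C.** There is a compact neighborhood $X_k$ of $x_k^*$ on which $|w_k-1|\le R$ and $|\vartheta_k|<\pi/2$. There is a $C^2$ storage function with $S_k(x_k^*)=0$ and $S_k\ge\varepsilon_k|x_k-x_k^*|^2$ on $X_k$, such that for all $x_k\in X_k$ and all inputs,
$$\dot S_k\le-\operatorname{Re}(\bar z_ku_k)+\nu_k|u_k|^2-\varepsilon_k|\zeta_k-\zeta_k^*|^2-\sigma_k\vartheta_k^2. \tag{7}$$
Here $\varepsilon_k>0$, $\sigma_k\ge0$ and $0\le\nu_kd_k<\frac18\cos\gamma$.

The angle index $\sigma_k$ may vanish at every bus.

**Theorem 3.** Let Assumption 1 hold and let every device satisfy Condition C. Define
$$\mathcal R=\Big\{x\in\prod_kX_k:\ \sum_kS_k(x_k)<\min_k\min_{\partial X_k}S_k\Big\}.$$

(a) If all devices are self-synchronizing, the system is stable, and every trajectory starting in $\mathcal R$ converges to a common rotation of $x^*$.

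(b) If some $\sigma_k>0$, then $J$ is Hurwitz, and every trajectory starting in $\mathcal R$ converges to $x^*$.

*Proof.* Let $W=\sum_kS_k$. On $\prod_kX_k$, (6) and (7) give
$$\dot W\le-\frac{\cos\gamma}{8}E-\sum_k\big(\varepsilon_k|\zeta_k-\zeta_k^*|^2+\sigma_k\vartheta_k^2\big). \tag{8}$$
A trajectory starting in $\mathcal R$ therefore cannot reach the boundary of $\prod_kX_k$. By LaSalle's principle it approaches the set where $\zeta=\zeta^*$, all $\vartheta_k$ are equal, and $\sigma_k\vartheta_k=0$.

The second-order terms of (8) give $\dot W_2\le-q$ along the linearized system. Here $W_2$ is a positive definite quadratic form, and $q$ is positive semidefinite with kernel contained in $\operatorname{span}(r)$. In case (b), $q$ is definite, which finishes the proof.

In case (a), an eigenpair $(\mu,x)$ of $J$ satisfies $2\operatorname{Re}(\mu)W_2(x)\le-q(x)$, with both forms read as Hermitian forms. So $\operatorname{Re}\mu<0$ unless $x$ is a multiple of $r$. Linearized solutions are bounded, so there is no Jordan block at zero. Hence the system is stable.

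The coordinates $(\zeta_k,\vartheta_k-\vartheta_1)$ form an autonomous system with an exponentially stable equilibrium, to which the trajectory converges. Thus $\dot\theta_1$ decays exponentially, and $\theta_1$ converges. ∎

**Remark 2.** *The network enters Condition C only through $c$, $\gamma$ and the local sum $d_k$. No eigenvalue of a network matrix is needed. If $\nu_k=0$, even $d_k$ drops out.*

### C. Necessity of the Rule

In this subsection $\Sigma$ is any stable system of self-synchronizing devices. Neither Assumption 1 nor Condition C is imposed. Write the linearized devices as
$$\delta\dot x_k=A_k\delta x_k+B_k\delta s_k,$$
where $B_k$ is real-linear on $\mathbb C$.

**Definition 2 (Double-angle rule).** Device $k$ is *$c$-aligned* if some real row vector $p_k$ satisfies $p_kA_k=0$ and $p_kB_ks=-\operatorname{Im}(cs)$ for all $s\in\mathbb C$.

For such a device, every steady perturbation, $A_k\delta x_k+B_k\delta s_k=0$, obeys
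$$\operatorname{Im}\big(c\,e^{2j\theta_k^*}\,\delta a_k\big)=0. \tag{9}$$
The combination of conductance and susceptance that the device holds fixed at nominal frequency thus turns by twice the bus angle.

Fix two *line types*, meaning two distinct impedance angles $\varphi',\varphi''\in[0,\pi/2]$. Fix also any connected graph $\mathcal H$ on $\mathcal D$. Call $(k,l)$ a *tie pair* if $k=l$ or $\{k,l\}$ is an edge of $\mathcal H$.

**Definition 3.** An *interconnection* is a connected system made from $N$ copies of $\Sigma$ and finitely many ties. Each tie is built from lines of the two types, with arbitrary admittance magnitudes, and is one of the following:

- a line from bus $k$ of one copy to bus $l$ of another, where $(k,l)$ is a tie pair;
- a connected network with new passive buses and no shunts, whose terminals are copies of one device bus $k$.

Multiplying all tie admittances by $\eta>0$ gives the system $\Sigma_\eta$. Old buses keep their equilibrium voltages, the new passive buses have voltage $v_k^*$, and the set-points $a_k^*$ are reset to the new equilibrium values. We call $\Sigma$ *expandable* if, for every interconnection, $\Sigma_\eta$ is stable for all sufficiently small $\eta$.

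An interconnection creates no new equilibrium voltage value, and it changes each $a_k^*$ and $d_k$ by only $O(\eta)$.

Let $p=(p_k)$ be the left null vector of $J$ with $pr=1$. Define the *phase responses* $h_k\in\mathbb C$ by $p_kB_ks=-\operatorname{Im}(h_ks)$.

**Theorem 4.** Let $\Sigma$ be a stable system of self-synchronizing devices, and let $\varphi'\ne\varphi''$.

(a) If the $h_k$ are not all equal, some interconnection of three copies has a positive real eigenvalue for all sufficiently small $\eta$.

(b) If $\Sigma$ is expandable, then all $h_k$ equal one number $c\ne0$, every device is $c$-aligned, and
$$\operatorname{Re}\big(c\,e^{-j\varphi}v_k^*v_l^*\big)\ge0\quad\text{for }\varphi\in\{\varphi',\varphi''\}\text{ and all tie pairs }(k,l). \tag{10}$$

(c) If all $h_k$ equal $c$ and (10) holds strictly, then $\Sigma$ is expandable.

The proof needs two lemmas. For a given interconnection, let $T$ be the Kron-reduced Laplacian of the ties at $\eta=1$, with weights $\ell_e$. Index the copies by $\alpha,\beta$ and set
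$$\Lambda_{\alpha\beta}=\sum_{k,l}\operatorname{Re}\big(h_kT_{(\alpha,k),(\beta,l)}\big). \tag{11}$$
Note that $\Lambda\mathbf 1=0$.

**Lemma 5.** As $\eta\to0$, the Jacobian $J_\eta$ of $\Sigma_\eta$ has $N$ eigenvalues $-\eta(\lambda_i+o(1))$, where $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $\Lambda$. All its other eigenvalues have negative real part.

*Proof.* Put $\hat r=I_N\otimes r$ and $\hat p=I_N\otimes p$. By (3), $\delta s=(I_N\otimes L+\eta T)\delta z$. Rotating one copy gives $\delta z=j$ on that copy and zero elsewhere. This perturbation is annihilated by the matrices $A_k$ and by $I_N\otimes L$. In the splitting $\operatorname{ran}\hat r\oplus\ker\hat p$ we therefore have
$$J_\eta=\begin{bmatrix}-\eta\Lambda+o(\eta)&o(1)\\O(\eta)&J_s+o(1)\end{bmatrix},$$
with $J_s$ Hurwitz. Taking a Schur complement shows that
$$\eta^{-N}\det(J_\eta-\eta\mu I)\to\det J_s\,\det(-\Lambda-\mu I)$$
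locally uniformly in $\mu$. Hurwitz's theorem gives the $N$ small eigenvalues. The others converge to those of $J_s$. ∎

A *divider* is a connected network of lines of the two types, without shunts, that has an input terminal, a base terminal and a marked passive bus $o$. Its *gain* $K$ is defined by $v_o=Kv_{\rm in}+(1-K)v_{\rm base}$. It is well defined because all the admittances lie in one open half-plane.

**Lemma 6.** For every nonzero $b\in\mathbb C$, the quantity $\operatorname{Re}(bK)$ is unbounded above over all dividers.

*Proof.* Let $\mathcal K$ be the closure of the set of gains. Exchanging the terminals shows that $\mathcal K$ is closed under $K\mapsto1-K$. It is also closed under products. To see this, feed a second divider from the bus $o$ of the first, give them a common base, and scale the admittances of the second toward zero.

Two lines in series, one of each type and of equal magnitude, have a gain $K_0$ with $|\arg K_0|=|\varphi'-\varphi''|/2\in(0,\pi/4]$. Some power $K_0^n$ is therefore non-real with negative real part. Then $K_1=1-K_0^n\in\mathcal K$ satisfies $|K_1|>1$ and $0<|\arg K_1|<\pi/2$. For infinitely many $m$ we have $|\arg(bK_1^m)|\le\pi/4$, and along these $\operatorname{Re}(bK_1^m)\to\infty$. ∎

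*Proof of Theorem 4.* (a) Since $\mathcal H$ is connected, some tie pair has $h_k\ne h_l$, and we may assume $h_k\ne0$. The numbers $e^{-j\varphi'}$ and $e^{-j\varphi''}$ are independent over $\mathbb R$. So for one of them, call it $y$, the two numbers
$$m_3=\operatorname{Re}(h_kyv_k^*v_l^*),\qquad m_1=\operatorname{Re}(h_lyv_k^*v_l^*)$$
are different. Join bus $k$ of copy 3 to bus $l$ of copy 1 by a line of admittance $y$.

Next take a divider of gain $K$. Attach its input to bus $k$ of copy 1 and its base to bus $k$ of copy 3. Join its bus $o$ to bus $k$ of copy 2 by a line of admittance $ty$, with $t>0$. Differentiating the Schur complement at $t=0$ shows that the reduced admittance matrix of this tie is
$$y_0\,(1,0,-1)^T(1,0,-1)+ty\,nn^T+O(t^2),\qquad n=(K,-1,1-K)^T,$$
where $y_0$ is the admittance between the terminals of the divider.

Put $m_0=\operatorname{Re}(h_k(v_k^*)^2y_0)$. Scaling the divider does not change $K$, so we may arrange $|m_0|\le1$. With $b=h_k(v_k^*)^2y\ne0$, $G=\operatorname{Re}(b\,nn^T)$ and $m_i'=m_i+m_0$, formula (11) becomes
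$$\Lambda=\begin{bmatrix}m_1'&0&-m_1'\\0&0&0\\-m_3'&0&m_3'\end{bmatrix}+tG+O(t^2).$$
The matrix $G$ is symmetric with zero row sums. Up to $O(t^2)$, the three principal $2\times2$ minors of $\Lambda$ are therefore
$$tm_1'G_{22},\qquad tm_3'G_{22},\qquad -t(m_3'G_{12}+m_1'G_{32}).$$
Now $G_{22}=\operatorname{Re}b$, $G_{12}=-\operatorname{Re}(bK)$ and $G_{32}=-G_{12}-G_{22}$. Hence the minors sum to
$$t\big[(m_3'+2m_1')\operatorname{Re}b+(m_3-m_1)\operatorname{Re}(bK)\big]+O(t^2). \tag{12}$$
The first term in the bracket is bounded independently of the divider. By Lemma 6 we can choose a divider that makes the bracket negative. We then fix $t$ so small that (12) is negative.

Since $\Lambda\mathbf 1=0$, the sum (12) is the product of the other two eigenvalues of $\Lambda$. They are therefore real and of opposite signs. By Lemma 5, $J_\eta$ has an eigenvalue with positive real part. It is real, because the corresponding eigenvalue of $\Lambda$ is simple and $J_\eta$ is a real matrix.

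(b) By (a), all $h_k$ equal some $c$. Since $\mathbf 1^TL=0$, every $\delta x$ satisfies
$$0=pJ\delta x=\sum_kp_kA_k\delta x_k-\operatorname{Im}(c\,\mathbf 1^TL\,\delta z)=\sum_kp_kA_k\delta x_k. \tag{13}$$
Thus $p_kA_k=0$, and every device is $c$-aligned.

Suppose $c=0$, and join two copies by one line at the same bus. Then $(p,0)$ and $(0,p)$ are both left null vectors of $J_\eta$, so $\Sigma_\eta$ is not stable. Hence $c\ne0$.

Suppose some quantity $m$ in (10) is negative, and join two copies by that line. Then $\Lambda$ has the eigenvalue $2m<0$, and Lemma 5 gives instability. Hence (10) holds.

(c) The matrix $\Lambda$ is now symmetric. By (4), applied to the ties, its quadratic form is $\sum_e\operatorname{Re}(c\ell_e)|\tilde x_k-\tilde x_l|^2$, and every coefficient is positive. By connectedness the form vanishes only on constant vectors. Lemma 5 then places all eigenvalues of $J_\eta$ but one in the open left half-plane. The remaining one is zero by rotational symmetry. ∎

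**Remark 3.** *Equality of the phase responses is a bus-level property. If all devices are aligned with a common $c\ne0$, the computation in (13) shows that their vectors $p_k$ form a left null vector of $J$. The $h_k$ then all equal one real multiple of $c$.*

**Remark 4.** *The proof of Lemma 5 allows $A_k$ and $B_k$ to vary continuously with the set-point, provided the devices stay self-synchronizing. So Theorem 4 also holds if the set-points $P_k^*,Q_k^*$ are reset instead of $a_k^*$.*

**Remark 5.** *A uniform R/X ratio is a singular case. With one line type, ties reduce to lines of that same type. If $\operatorname{Re}(h_ke^{-j\varphi}v_k^*v_l^*)>0$ for all tie pairs, then $\Lambda$ is an irreducible directed Laplacian and $\Sigma$ is expandable. These are open inequalities. A second line type, however close to the first, imposes the equalities $h_k=h_l$.*

### D. Existence of Bus-Level Conditions

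Fix an open interval $\mathcal I$ of length $\Theta>0$ and a closed interval $\Phi\subset[0,\pi/2]$ of length $\Delta>0$. Let $\mathcal N$ be the class of systems of self-synchronizing devices with all equilibrium angles in $\mathcal I$ and all impedance angles in $\Phi$.

**Definition 4.** A *bus-level condition* admits or rejects a device on the basis of its dynamics, its equilibrium state and the pair $(a_k^*,d_k)$. For a fixed device and equilibrium state, the admitted pairs must form an open set. The condition is *sound* if every system in $\mathcal N$ whose devices are all admitted is stable. It is *feasible* if it admits some self-synchronizing device for every $v_k^*$ with angle in $\mathcal I$ and every $(a_k^*,d_k)$.

**Corollary 7.** (a) In every system of $\mathcal N$ accepted by a sound bus-level condition, all devices are $c$-aligned for a common $c\ne0$.

(b) A sound and feasible bus-level condition exists if and only if
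$$2\Theta+\Delta\le\pi .$$

*Proof.* Take the endpoints of $\Phi$ as the line types.

(a) Interconnections stay in $\mathcal N$ and change $(a_k^*,d_k)$ by $O(\eta)$. An accepted system is therefore expandable, and Theorem 4(b) applies.

(b) Suppose $2\Theta+\Delta\le\pi$. Since $\mathcal I$ is open, each system in $\mathcal N$ satisfies Assumption 1 with the fixed $c$ of Remark 1. Admit exactly the devices of Proposition 9 below. This condition is feasible, and it is sound by Theorem 3.

Now suppose $2\Theta+\Delta>\pi$ and that a sound, feasible condition exists. Choose $\Theta'<\Theta$ with $2\Theta'+\Delta>\pi$. Take a path of device buses whose angles cross a subinterval of length $\Theta'$ in small steps, and let $\mathcal H$ be this path. Place an admitted device at each bus. The resulting system is expandable.

By (10), all the numbers $\arg c+\theta_k^*+\theta_l^*-\varphi$ lie in $[-\pi/2,\pi/2]+2\pi\mathbb Z$. They are linked by steps smaller than $\pi$, so they lie in a single one of these intervals. But they span $2\Theta'+\Delta>\pi$, a contradiction. ∎

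The impossibility thus persists when the angle across each line is required to be arbitrarily small. The argument for (a) also applies to any sound test, local or not, whose acceptance survives sufficiently weak interconnection.

## IV. ALIGNMENT VIA CONTROL

We first test conventional droop against the rule, and then give three designs with stability guarantees. Assumption 1 is in force in Propositions 9–11.

### A. Conventional Droop-Controlled Inverters

With positive parameters, consider
$$\dot\theta_k=\omega_k,\qquad M_k\dot\omega_k=-D_k\omega_k-(P_k-P_k^*),\qquad \tau_k\dot V_k=-(V_k-V_k^*)-n_k(Q_k-Q_k^*). \tag{14}$$

**Corollary 8.** Let a stable system of self-synchronizing devices contain two devices (14), each with $2n_k|P_k^*|<V_k^*+2n_kQ_k^*$. Suppose that $P_1^*\ge0\ge P_2^*$ and $0<\theta_1^*-\theta_2^*\le\pi/4$. Then the system is not expandable for any two line types.

*Proof.* The perturbation $\delta\omega_k=\delta P_k=0$, $\delta Q_k=1$, $\delta V_k=-n_k$ is steady, and it gives
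$$\delta a_k=-j\,(V_k^*+2n_kQ_k^*+2jn_kP_k^*)/(V_k^*)^3 .$$
By (9), alignment with a common $c\ne0$ requires
$$2\theta_k^*+\arctan\frac{2n_kP_k^*}{V_k^*+2n_kQ_k^*}$$
to agree modulo $\pi$ for $k=1,2$. Under the hypotheses the difference lies in $(0,\pi)$. Theorem 4(b) completes the proof. ∎

No choice of damping, inertia or time constants removes this obstruction.

### B. Aligned Complex Droop

Consider the following controller, whose input is the port variable $u_k$:
$$\tau_{k1}\dot\vartheta_k=-\operatorname{Im}u_k,\qquad \tau_{k2}\dot\rho_k=-\operatorname{Re}u_k-g_k\rho_k. \tag{15}$$

**Proposition 9.** For all $\tau_{k1},\tau_{k2},g_k>0$, the device (15) is self-synchronizing and satisfies Condition C with $\nu_k=\sigma_k=0$.

*Proof.* Take $\zeta_k=\rho_k$ and $S_k=\frac12(\tau_{k1}\vartheta_k^2+\tau_{k2}\rho_k^2)$. Then $\dot S_k=-\operatorname{Re}(\bar z_ku_k)-g_k\rho_k^2$. ∎

Theorem 4 shows that errors in the rotation cannot be tolerated on all networks without a phase reference. Weak angle feedback, as in [1], absorbs them at a quadratic price. For an error $e_k\in\mathbb C$, consider
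$$\tau_{k1}\dot\vartheta_k=-\operatorname{Im}\big((1+e_k)u_k\big)-\hat\sigma_k\vartheta_k,\qquad \tau_{k2}\dot\rho_k=-\operatorname{Re}\big((1+e_k)u_k\big)-g_k\rho_k. \tag{16}$$

**Proposition 10.** If $\min(\hat\sigma_k,g_k)>2d_k|e_k|^2/\cos\gamma$, then (16) satisfies Condition C with $\sigma_k>0$.

*Proof.* With the same storage function, the error contributes at most
$$|e_k||z_k||u_k|\le\nu_k|u_k|^2+\frac{|e_k|^2}{4\nu_k}(\rho_k^2+\vartheta_k^2).$$
Choose $\nu_k$ slightly below $\cos\gamma/(8d_k)$. ∎

An error $\epsilon$ in the dispatched angle gives $|e_k|\le2|\epsilon|$.

### C. Aligned Virtual Synchronous Machines

Devices with inertia are better treated directly through (3). With positive parameters, let
$$M_k\ddot\vartheta_k+D_k\dot\vartheta_k=-\operatorname{Im}u_k,\qquad \tau_k\dot\rho_k=-\operatorname{Re}u_k-g_k\rho_k. \tag{17}$$

**Proposition 11.** A system of devices (17) is stable if, for one common $\Omega>0$, every device satisfies
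$$D_k>\frac{\tan^2\gamma}{4}\Big(\Omega M_k+\frac{2d_k}{\Omega\cos\gamma}\Big). \tag{18}$$

*Proof.* Write $cL=L_1+jL_2$ with $L_1,L_2$ real and symmetric. By (4), $L_1\succeq0$ with kernel $\operatorname{span}(\mathbf 1)$, and $\pm L_2\preceq\tan\gamma\,L_1$.

For real $x$, let $x^0$ be its extension by zero. Then $x^TLx=\sum_e\ell_e(x_k^0-x_l^0)(\tilde x_k-\tilde x_l)$. Cauchy–Schwarz and (4) give
$$x^TL_1x\le\Big(2\sum_kd_kx_k^2\Big)^{1/2}\Big(\frac{x^TL_1x}{\cos\gamma}\Big)^{1/2}.$$
Hence $L_1\preceq(2/\cos\gamma)\operatorname{diag}(d_k)$.

Let $\mu=\lambda+j\omega$, with $\lambda\ge0$, be an eigenvalue with complex mode $(\vartheta,\rho)\ne0$. Put
$$m=\sum_kM_k|\vartheta_k|^2,\qquad \delta=\sum_kD_k|\vartheta_k|^2,\qquad t=\sum_k\tau_k|\rho_k|^2,$$
$$a=\vartheta^HL_1\vartheta,\qquad b=\rho^HL_1\rho+\sum_kg_k|\rho_k|^2,\qquad \xi=\vartheta^HL_2\rho .$$
Then $|\xi|^2\le ab\tan^2\gamma$. Multiplying the two linearized equations by $\vartheta^H$ and $\rho^H$ gives $m\mu^2+\delta\mu+a+\xi=0$ and $\xi=t\bar\mu+b$. Therefore
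$$m\mu^2+\delta\mu+t\bar\mu+a+b=0. \tag{19}$$

If $\omega=0$, every term of (19) is nonnegative. So $\rho=0$, $\vartheta$ is constant, and $\mu=0$.

If $\omega\ne0$, the imaginary and real parts of (19) give $t=\delta+2m\lambda$ and $m\omega^2\ge a$. The first relation forces both $\vartheta$ and $\rho$ to be nonzero. Also $|\xi|^2\ge b^2+t^2\omega^2\ge2bt|\omega|$. Thus
$$\delta\le t\le\frac{a\tan^2\gamma}{2|\omega|}\le\frac{\tan^2\gamma}{2}\sqrt{ma}\le\frac{\tan^2\gamma}{4}\Big(\Omega m+\frac a\Omega\Big)<\delta ,$$
where the last step uses (18) and the bound on $L_1$. This is a contradiction.

Finally, the linearized system conserves $\sum_k(D_k\vartheta_k+M_k\dot\vartheta_k)$, and this functional does not vanish on $r$. So the zero eigenvalue is algebraically simple. ∎

**Remark 6.** *If $M_k$ and $D_k$ are proportional to $d_k$, take $\Omega^2=2d_k/(M_k\cos\gamma)$. Then (18) asks that the damping ratio $D_k/(2M_k\Omega)$ exceed $\frac14\tan^2\gamma$. For $\gamma=20^\circ$ this is about 3.3%.*

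## V. CASE STUDY

The dividers in Theorem 4 may have large gain. The following example shows the same instability with a very simple passive network and more devices. All devices have $V_k\equiv1$.

### A. Instability under Conventional Droop

Let $\dot\theta_k=-(P_k-P_k^*)$. A feeder is a path of device buses $0,\dots,14$. Even buses have angle zero, and odd buses have angle $\theta=\arctan\frac13\approx18.4^\circ$. The lines $\{2i,2i+1\}$ have admittance $1-j$, and the lines $\{2i+1,2i+2\}$ have admittance $-j$.

A line of admittance $g-jb$ has synchronizing coefficient $b\cos\theta_{kl}^*+g\sin\theta_{kl}^*$ at its end $k$. All these coefficients are positive. On each lossy line, the coefficient at the odd end is twice that at the even end. The feeder is therefore stable, and its positive left null vector has $p_{14}/p_0=2^{-7}$.

Add a hub device $H$ at angle zero and two passive buses $Z_1,Z_2$. The lines $\{0,Z_1\}$, $\{Z_1,Z_2\}$ and $\{Z_2,H\}$ have admittance $\eta(1-j)$. The lines $\{Z_1,14\}$ and $\{Z_2,14\}$ have admittance $-9j\eta$. These five lines carry no current at equilibrium. After Kron reduction, the synchronizing coefficients toward the hub are $\eta b_0$ and $\eta b_{14}$, where
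$$b_0=\operatorname{Re}\frac{(1+j)^3}{(10+j)(12+3j)}=-\frac{150}{101\cdot153},\qquad b_{14}=\operatorname{Re}\frac{9(1+j)}{10+j}=\frac{99}{101}.$$

Connect a second, identical feeder to the same hub in the same way. Perturbations that are opposite on the two feeders leave the hub at rest. On this invariant subspace, the simple zero eigenvalue of the feeder moves to
$$-\eta\,\frac{p_0b_0+p_{14}b_{14}}{\sum_kp_k}+O(\eta^2)=\frac{\eta\,p_0}{101\sum_kp_k}\Big(\frac{150}{153}-\frac{99}{128}\Big)+O(\eta^2).$$
This is positive for small $\eta$. So the system of 31 identical droop controllers is unstable, although every physical line has positive synchronizing coefficients at both ends.

### B. Stability after Alignment

Assumption 1 holds for this network with $c=j$ and $\gamma=45^\circ+\theta$. Since $\cos2\theta=0.8$ and $\sin2\theta=0.6$, the law $\dot\theta_k=-\operatorname{Im}u_k$ leaves the even buses and the hub unchanged. At the odd buses it reads
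$$\dot\theta_k=-0.8\,(P_k-P_k^*)-0.6\,(Q_k-Q_k^*).$$
Condition C holds with $S_k=\frac12\vartheta_k^2$ and $\nu_k=0$. By Theorem 3, the same power flow is now stable for every $\eta>0$.

## VI. CONCLUDING REMARKS

In networks with passive buses and more than one R/X ratio, a sound bus-level condition for self-synchronizing devices must enforce the double-angle rule. Sound and feasible conditions exist exactly when $2\Theta+\Delta\le\pi$, and a passivity condition attains this limit. This explains why certificates for conventional droop rely on a uniform R/X ratio, an unloaded network, a phase reference, or information about the reduced network.

The necessity result concerns the steady-state characteristic, and we do not claim that all of Condition C is necessary. The instabilities constructed here may grow slowly, so they rule out universal certificates without implying that a given grid is unstable. Line dynamics, phase-shifting transformers and current limits lie outside the model.
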